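# CUT TREES FROM NEAR-LINEARLY MANY MINIMUM CUTS: FOUR ROUNDS WITH CONTRACTION, Ω(log log n) WITHOUT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gusfield showed that node contraction can be removed from the Gomory–Hu method: a cut tree of an unknown $n$ node graph can be inferred from $n-1$ successive calls to a minimum cut oracle. We show that contraction cannot be removed when a near-linear number of calls must be made in a constant number of parallel rounds. Without contraction, a randomized algorithm making $n\log^{O(1)}n$ calls needs $\Omega(\log\log n)$ rounds, even to approximate the flow values. When the source and sink may be contracted node sets, one round of $O(n\log^2 n)$ calls gives 5-approximate minimum cuts for all pairs. If the oracle also returns the minimum cut closest to the source, four rounds and $O(n\log^7 n)$ calls give an exact cut tree. Both algorithms succeed with high probability on every connected graph with nonnegative real capacities. Finally, for real capacities, finding the exact flow values in one round takes $\Omega(n^2/\log^3 n)$ calls even with such contraction.

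**Key words.** network flow, cut tree, node contraction, adaptivity, lower bounds

**AMS subject classifications.** 90B10, 90C35, 68Q17, 68Q25

## 1. Introduction

A *cut tree* of an undirected capacitated graph $G$ is a weighted tree on the nodes of $G$ in which, for every pair $x,y$, a lightest edge on the path from $x$ to $y$ gives both the value and the two sides of a minimum $(x,y)$ cut. Gomory and Hu [GH] build such a tree from $n-1$ minimum cuts, computed in contracted copies of $G$. Gusfield [GU] showed that all $n-1$ cuts can be computed in $G$ itself, by an oracle that hides the graph from the algorithm. He concluded that contraction is a heuristic and is not essential to the computation.

In both methods a call may depend on all the earlier answers. We ask whether Gusfield's conclusion survives when the calls are issued in a few *rounds*, where the calls of a round depend only on the answers from earlier rounds.

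Throughout, $G$ is connected and has nonnegative real capacities, and the algorithm knows only its node set $V$. A *call* names two disjoint nonempty sets $A,B\subseteq V$. The oracle contracts $A$ to a source and $B$ to a sink, and returns the source side and the capacity of a minimum cut. The call is *plain* if $|A|=|B|=1$, as in [GU]. The oracle is *canonical* if it always returns the smallest source side, which is the set reachable from the source in the residual graph of any maximum flow. We count only rounds and the worst case number of calls. "With high probability" means with probability $1-o(1)$.

One round of $n(n-1)/2$ plain calls obviously gives every flow value, so the interest is in algorithms that stay near $n$ calls. Parallel versions of Gusfield's method have been studied experimentally [CRS]. Abboud, Krauthgamer, and Trabelsi [AKT] use a near-linear number of minimum cuts in a recursion of logarithmic depth. Later reductions to maximum flow [ALPS], [DG] achieve almost linear running time, but they read the graph and are also recursive. Kenneth-Mordoch and Krauthgamer [KK] study rounds for the weaker oracle that only evaluates cuts. For integer capacities up to $M$, they find a global minimum cut in $4r+3$ rounds with $\tilde O(rn^{1+(1+\log_n M)/r})$ queries. We know of no earlier method that finds a cut tree with a near-linear number of calls in a bounded number of rounds.

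In this paper we show that such a method exists, and that it must use contraction. Section 2 proves that $k$ rounds of plain calls need $\Omega(n^{1+1/a_k})$ calls for each fixed $k$, where $a_1,a_2,\ldots=1,2,4,7,12,\ldots$ are the Fibonacci numbers less one. This holds for randomized algorithms, for any approximation factor, and on trees whose minimum cuts are all unique. Section 3 uses contraction to get 5-approximate cuts for all pairs from one round of $O(n\log^2 n)$ calls, where plain calls need $\Omega(n^2)$. Section 4 contains the main result: with a canonical oracle, a randomized algorithm finds an exact cut tree in four rounds with $O(n\log^7 n)$ calls, where plain calls need $\Omega(n^{8/7})$. Section 5 shows that, for exact values and real capacities, the four rounds cannot be reduced to one.

We write $c(A,B)$ for the total capacity between disjoint sets $A$ and $B$, and $c(S)=c(S,V-S)$. We write $f(u,v)$ for the maximum flow value, and $f(v,R)$ for the least $c(S)$ with $v\in S$ and $S\cap R=\emptyset$. Thus $f(v,R)=\infty$ if $v\in R$, and $f(v,\emptyset)=0$, attained by $S=V$. Logarithms are to base 2.

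## 2. A lower bound without contraction

Let $a_{-1}=a_0=0$ and $a_k=a_{k-1}+a_{k-2}+1$, and let $K=2^{22}$. The following bound has the same general form as those for finding a maximum [VA] and for learning a partition [BMS] in rounds, where $2^k-1$ appears in place of $a_k$.

THEOREM 1. *Let $k\ge1$, $n\ge K^{a_k}$, and $\alpha\ge1$. Suppose a randomized algorithm makes $k$ rounds of plain calls and, with probability at least $2/3$, estimates all flow values within a factor $\alpha$. Then it makes more than $n^{1+1/a_k}/(4K)$ calls. This holds even if $G$ is a tree in which every pair has a unique minimum cut.*

**2.1. The hard trees.** Let $d=\lfloor n^{1/a_k}/K\rfloor$, and define
$$m_{k+1}=1,\qquad m_k=2,\qquad m_{i-1}=128\cdot4^{k-i}\,d\,m_im_{i+1}\quad(i=k,\ldots,1).$$
Then $m_{k-j}=2^{t_j}d^{a_j}$, where $t_{-1}=0$, $t_0=1$, and $t_j=t_{j-1}+t_{j-2}+2j+5$. The numbers $t_j+2j+11$ and $a_j+1$ both obey the Fibonacci recurrence. Comparing them at $j=1,2$ gives $t_j\le11(a_j+1)\le22a_j$ for $j\ge1$, so $m_0\le n$. Now increase $m_0$ to the largest multiple of $m_1$ not exceeding $n$. Then $dm_0\ge n^{1+1/a_k}/(4K)$, so it is enough to rule out $dm_0$ calls.

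Take $m_0$ positions, forming one *cluster* of level 0. For $i\le k$, divide each cluster of level $i$ into an ordered list of *children*, which are clusters of level $i+1$ and size $m_{i+1}$. A single position is its own root, and the root of any other cluster is the root of its first child. For $j\ge2$, join the root of each level $i$ cluster to the root of its $j$th child by an edge of capacity $i+1+1/j$.

Place $m_0$ of the nodes in these positions by a uniformly random bijection $\pi$. Attach any remaining nodes to the top root as leaves with distinct capacities below 1. Calls involving those leaves reveal nothing about $\pi$.

Suppose $u$ and $v$ lie in children $j<j'$ of the same cluster. The lightest edge between them is the edge to the root of child $j'$. Hence the unique minimum $(u,v)$ cut separates child $j'$ from everything else.

Choose a position uniformly at random, independently of $\pi$, and let $C_0\supset C_1\supset\cdots\supset C_{k+1}$ be the clusters containing it. A call *touches* a cluster if both of its nodes lie in the parent of that cluster and at least one lies in the cluster itself.

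LEMMA 1. *For a deterministic $k$ round algorithm with at most $dm_0$ plain calls, the probability that it calls the two nodes of $C_k$ is less than $1/4$.*

*Proof.* Let $E_i$ be the event that, for each $j\le i$, no call of round $j$ touches $C_{j+1}$. Under $E_i$, no call in the first $i$ rounds has both nodes in $C_{i+1}$. Under $E_k$, the pair $C_k$ is never called. We bound the probability $p_i$ that $E_{i-1}$ holds and $E_i$ fails.

Let $q_i$ be the number of calls of round $i$ with both nodes in $C_{i-1}$. Since $C_{i-1}$ is a uniformly random cluster of its level, independent of the run, $\mathbf E\,q_i\le dm_{i-1}$.

For $i\ge2$, reveal the location of $C_{i-1}$ and the restriction of $\pi$ to the positions outside it. This fixes the answer to every call that does not lie inside $C_{i-1}$. It therefore determines whether $E_{i-2}$ holds and, if so, the calls of round $i-1$. Assume $E_{i-2}$ holds, and reveal $\pi$ on every child of $C_{i-1}$ touched in round $i-1$. This fixes the answers of round $i-1$, and so the calls of round $i$. For $i=1$, reveal nothing.

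In both cases, the $N$ unrevealed nodes are arranged uniformly in the unrevealed children of $C_{i-1}$, and the chosen position is still uniform in $C_{i-1}$. The event $E_{i-1}$ says that $C_i$ is unrevealed, which has probability $N/m_{i-1}$. Given this, a particular call of round $i$ touches $C_{i+1}$ with probability at most
$$2\cdot\frac{m_{i+1}}N\cdot\frac{m_i-1}{N-1}\le\frac{2m_im_{i+1}}{N^2}.$$
So the conditional probability that $E_{i-1}$ holds and $E_i$ fails is at most
$$\min\left(\frac N{m_{i-1}},\ \frac{2q_im_im_{i+1}}{m_{i-1}N}\right)\le\frac{\sqrt{2q_im_im_{i+1}}}{m_{i-1}}.$$
By Jensen's inequality, $p_i\le\sqrt{2dm_im_{i+1}/m_{i-1}}\le2^{-(k-i)}/8$. These bounds sum to less than $1/4$. □

*Proof of Theorem* 1. Let $G$ be the random tree above. Obtain $G'$ by multiplying the capacity of the edge inside $C_k$ by $2\alpha^2$. Only the call on the pair $C_k$ has different answers in $G$ and $G'$. By Lemma 1, for any fixed coins, an algorithm with at most $dm_0$ calls gives the same output on both graphs with probability above $3/4$. That output is wrong for at least one of them. So on one of the two distributions the error probability exceeds $3/8>1/3$. □

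COROLLARY 1. *With $n\log^{O(1)}n$ plain calls, the task in Theorem* 1 *needs at least $(1-o(1))\log_\varphi\log n$ rounds, where $\varphi=(1+\sqrt5)/2$.*

*Proof.* Whether or not $n\ge K^{a_k}$, we must have $a_k=\Omega(\log n/\log\log n)$, and $a_k=\Theta(\varphi^k)$. □

## 3. Approximate cuts for all pairs in one round

ALGORITHM APX. Make all of the following calls in one round.

1. Draw nodes $r_1,r_2,\ldots$ independently and uniformly from $V$, and let $R_t=\{r_1,\ldots,r_t\}$.
2. For $t=1,2,4,\ldots,2^{\lceil\log n\rceil}$ and each $v\notin R_t$, call $(\{v\},R_t)$.
3. Perform steps 1 and 2 independently $\lceil8\ln n\rceil$ times.

Let $\Lambda(u,v)$ be the least capacity of a returned cut that separates $u$ from $v$.

Cuts between one node and a sampled set are used in [LP], and cuts between a node and a prefix of a sequence are used in [KO], in both cases inside adaptive algorithms. Here one batch serves every pair.

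**3.1. Correctness of Algorithm APX.** We use two elementary facts. The first follows by intersecting two minimum cuts, and the second by counting edges.
$$f(v,R\cup R')\le f(v,R)+f(v,R'),\tag{1}$$
$$c(X\cap Y)+c(X-Y)=c(X)+2c(X\cap Y,X-Y).\tag{2}$$

THEOREM 2. *Algorithm* APX *makes $O(n\log^2n)$ calls. With high probability, $f(u,v)\le\Lambda(u,v)\le5f(u,v)$ for all pairs, however the oracle chooses among minimum cuts.*

*Proof.* The number of calls and the first inequality are immediate. Fix $u,v$ and a minimum $(u,v)$ cut $P$ of capacity $\mu$. Put $M(R)=\max(f(u,R),f(v,R))$.

Consider one repetition. Let $\tau$ be the first time at which $M(R_\tau)>2\mu$, and define $\sigma$ in the same way for the sequence $r_{\tau+1},r_{\tau+2},\ldots$. These times are independent and identically distributed, so $\sigma\ge\tau$ with probability at least $1/2$. Drawing $u$ or $v$ makes $M$ infinite, so $\tau>n$ with probability at most $e^{-2}$. Hence both $\tau\le n$ and $\sigma\ge\tau$ hold with probability above $1/3$. Assume they do.

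Let $t$ be the power of two with $\tau\le t<2\tau$. Then $R_t=R_{\tau-1}\cup\{r_\tau\}\cup R'$, where $R'$ consists of the next $t-\tau<\sigma$ draws. Both $M(R_{\tau-1})$ and $M(R')$ are at most $2\mu$. The cut $P$ separates $r_\tau$ from one of $u,v$, so (1) gives $\min(f(u,R_t),f(v,R_t))\le5\mu$.

Say the minimum is attained by $v$, and let $Y$ be the answer to the call $(\{v\},R_t)$. If $u\in Y$, then one of $Y\cap P$ and $Y-P$ contains $u$, the other contains $v$, and both avoid $R_t$. By (2),
$$f(u,R_t)+f(v,R_t)\le c(Y)+2\mu=f(v,R_t)+2\mu.$$
This contradicts $f(u,R_t)=M(R_t)>2\mu$. So $Y$ separates $u$ from $v$, and $c(Y)\le5\mu$.

All repetitions fail for this pair with probability at most $n^{-3}$, and a union bound finishes the proof. □

## 4. An exact cut tree in four rounds

In this section the oracle is canonical. For each edge of a cut tree, we want to call some pair of nodes whose minimum cut is the cut of that edge. The first round sorts the nodes into terminal sets by approximate flow value. The second orders each terminal set so that every relevant cut consists of few intervals, and supplies a test that discards weakly attached nodes. The last two rounds find the required pairs among the nodes that pass the test.

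We assume from now on that the conclusion of Theorem 2 holds.

**4.1. Breaking ties.** As in [AKT], it is convenient to perturb the graph. Fix a node $z$, number the other nodes, and add an edge of capacity $\varepsilon2^i$ from $z$ to the $i$th node. Call the result $G^*$. For small enough $\varepsilon>0$, all cuts of $G^*$ have different capacities. They are ordered first by capacity in $G$, and then by $\sum2^i$ over the side not containing $z$. The algorithm can therefore compare returned cuts in $G^*$ without knowing $\varepsilon$.

A call $(A,B)$ to $G^*$ can be simulated by at most two simultaneous calls to $G$. If $z\in B$, the canonical answer to $(A,B)$ is correct, because it is contained in every other minimum source side. If $z\in A$, use $(B,A)$. Otherwise use the lighter of the answers to $(A,B\cup\{z\})$ and $(B,A\cup\{z\})$.

Let $T$ be a cut tree of $G^*$. The answer to any plain call to $G^*$ is the cut of an edge of $T$. When each edge is labeled with the capacity of its cut in $G$, the tree $T$ is a cut tree of $G$. Two nodes are adjacent in $T$ if and only if exactly one of its $n-1$ cuts separates them, so it suffices to find those cuts.

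**4.2. Terminal sets.** For an integer $i$, call two nodes *$i$-equivalent* if no cut of capacity below $2^i$ returned by Algorithm APX separates them. For every $i$-class that contains at least two $(i+4)$-classes, form a *terminal set* $U$ by taking one node from each of those classes. The *scale* of $U$ is $D=2^i$. A set $S$ is *cheap* for $U$ if $c(S)<2D$. We take $\varepsilon$ small enough that the same sets are cheap in $G$ and in $G^*$.

LEMMA 2. (a) *The sizes of the terminal sets sum to at most $8n$.*

(b) *Every cut that splits a terminal set of scale $D$ has capacity at least $D/5$.*

(c) *For every cut $P$ of $T$, there are a terminal set $U$ and nodes $a,b\in U$ such that $P$ is cheap for $U$ and is the minimum $(a,b)$ cut of $G^*$.*

*Proof.* Let $N_i$ be the number of $i$-classes. The terminal sets of scale $2^i$ have total size at most $2(N_{i+4}-N_i)$, and summing over $i$ gives (a). Distinct nodes of $U$ have $\Lambda\ge D$, which gives (b).

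For (c), let $P$ be the cut of the tree edge $(x,y)$, and choose $D=2^i$ with $D\le f(x,y)<2D$ in $G$. Then $D\le\Lambda(x,y)<10D$, so $x$ and $y$ are $i$-equivalent but not $(i+4)$-equivalent. Let $a,b\in U$ represent their $(i+4)$-classes. A cut separating $a$ from $x$, or $b$ from $y$, has capacity at least $16D/5$ and is not cheap. So a cheap cut separates $a$ from $b$ exactly when it separates $x$ from $y$. The lightest such cut in $G^*$ is $P$. □

**4.3. Ordering the terminals.** We need three known results.

LEMMA 3. (a) [FH] *There is an integer $\rho=\Theta(\log^2n)$ with the following property. In a graph with capacities $c_{uv}$, let $0<\kappa_{uv}\le f(u,v)$ for all pairs. Independently for each pair, take a Poisson number of parallel edges with mean $\rho c_{uv}/\kappa_{uv}$, each of capacity $\kappa_{uv}/\rho$. With high probability, every cut then has between $1/2$ and $3/2$ times its original capacity.*

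(b) [LO] *The edges at any node of an Eulerian multigraph can be split off in pairs without changing the edge connectivity between any two other nodes. Here splitting off replaces edges $(u,x),(x,v)$ by $(u,v)$.*

(c) [KA] *A $k$-edge-connected multigraph on at most $n$ nodes has a spanning tree containing an $O((\log n)/k)$ fraction of the edges of every cut.*

Theorem 1.1 of [FH] is stated for integer capacities, with $\rho c_{uv}$ trials of probability $1/\kappa_{uv}$, and does not depend on the size of the capacities. Part (a) is its limit when $c$ and $\kappa$ are scaled up and $c$ is rounded up. For (c), take any spanning tree of Karger's sampled skeleton.

LEMMA 4. *One further round of $O(n\log^5n)$ calls gives, with high probability, a graph $H$ with $c(S)/2\le c_H(S)\le3c(S)$ for every $S$.*

The proof estimates sampled capacities by the Count-Min method [CM], an idea used for cut queries in [KK].

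*Proof.* We first arrange the pairs of nodes, in the manner of the ancestor tree of [CH]. Start with the single part $V$. Split each part having two or more nodes by the lightest cut from Algorithm APX that splits it, into sets $A,B$ with $|A|\le|B|$. For each $u\in A$, call $(u,B)$ a *fan*. There are at most $n\log n$ fans, and they partition the pairs. All pairs in a fan have the same $\Lambda$, namely the capacity of the splitting cut. Put $\kappa=\Lambda/5$. Then $\kappa\le f(u,v)$ for every $v\in B$, and $c(u,B)\le5\kappa$.

Give each pair $(u,v)$ an independent Poisson process of rate $\rho/\kappa$ on $[0,\infty)$. Let $N_{uv}(x)$ be its number of points in $[0,x]$, and let $t_{uv}$ be its first point. We will find estimates satisfying
$$c_{uv}\le\hat c_{uv}\le c_{uv}+t_{uv}/2.\tag{3}$$
Give $(u,v)$ capacity $N_{uv}(\hat c_{uv})\kappa/\rho$ in $H$. By (3), either $\hat c_{uv}<t_{uv}$ or $\hat c_{uv}\le2c_{uv}$. In both cases
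$$N_{uv}(c_{uv})\le N_{uv}(\hat c_{uv})\le N_{uv}(2c_{uv}).$$
The lemma then follows from Lemma 3(a), applied to $G$ and to $G$ with its capacities doubled.

To obtain (3), fix a fan $(u,B)$. For each power of two $\theta$, let $B_\theta=\{v\in B:\theta\le t_{uv}<2\theta\}$. With high probability every $t_{uv}$ lies between $n^{-3}\kappa/\rho$ and $n\kappa/\rho$, so only $O(\log n)$ values of $\theta$ matter. The sum
$$\sum_{v\in B_\theta}\min(c_{uv},\theta)$$
has independent contributions in $[0,\theta]$ from the nodes of $B$, and its mean is at most $(2\rho\theta/\kappa)\,c(u,B)\le10\rho\theta$. By the Chernoff bound, with high probability it is at most $20\rho\theta$ for every fan and every such $\theta$.

For each $B_\theta$, draw $O(\rho\log n)$ test sets $Q$, each containing every node of $B_\theta$ independently with probability $1/(80\rho)$. The call $(S,V-S)$ gives $c(S)$, so at most three calls give
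$$c(u,Q)=\tfrac12\bigl(c(\{u\})+c(Q)-c(Q\cup\{u\})\bigr).$$
Let $\hat c_{uv}$ be the least $c(u,Q)$ over the tests containing $v$. Clearly $\hat c_{uv}\ge c_{uv}$.

Given $v\in Q$, the sum of $\min(c_{uv'},\theta)$ over the other nodes $v'\in Q$ has mean at most $\theta/4$. With probability at least $1/2$ it is at most $\theta/2$. In that case no term was truncated, and $c(u,Q)\le c_{uv}+\theta/2$. So each test establishes (3) for $v$ with probability at least $1/(160\rho)$, and with high probability (3) holds for all pairs. The number of calls is $O(n\log n\cdot\log n\cdot\rho\log n)$. □

LEMMA 5. *From such a graph $H$, with no further calls, each terminal set $U$ can be ordered so that every cheap set meets $U$ in at most $\gamma=O(\log n)$ intervals.*

*Proof.* In $H$, cuts that split $U$ have capacity at least $D/10$, and cheap sets have capacity below $6D$. Scale $H$ by a large factor and round its capacities up to even integers. We get an Eulerian multigraph in which, for some $k$, the nodes of $U$ are pairwise $k$-edge-connected and at most $61k$ edges leave any cheap set.

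Split off all nodes outside $U$ by Lemma 3(b). This increases no cut. By Lemma 3(c), there is a tree on $U$ with $O(\log n)$ edges leaving $S\cap U$ for every cheap $S$. List $U$ in preorder of this tree. The paths between consecutive nodes use each tree edge at most twice, so $S$ separates only $O(\log n)$ consecutive pairs. □

**4.4. The method.** Let $\ell=\lceil3\log n\rceil$ and $\beta=\gamma(\gamma\ell+20)+1$, so that $\beta=O(\log^3n)$. From step 2(b) to the end of this section, all calls, capacities, and flow values refer to $G^*$ unless $G$ is named.

ALGORITHM CT. Each numbered step is one round.

1. Run Algorithm APX, and form the terminal sets.

2. (a) Make the calls of Lemma 4, and order the terminal sets by Lemma 5.

   (b) At the same time, and with independent coins, do the following for each terminal set $U$. Let $U_0=U$, and obtain $U_j$ by keeping each node of $U_{j-1}$ with probability $1/2$, until $U_j$ is empty. For $j\ge1$ and $v\in U-U_j$, let $Y_j(v)$ be the answer to the call $(\{v\},U_j)$, or $V$ if $U_j$ is empty. The nodes with the same $Y_j(v)$ form a *group* of level $j$. The *height* of $v$ in this group is $f(v,U_{j-1})$.

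3. For a group $W$ and a number $x$, let $W_x$ be the nodes of $W$ of height at least $x$, listed in the order of $U$. Call every pair that is consecutive in some $W_x$.

4. Divide $W_x$ into *cells*: two nodes share a cell if no cut of capacity below $x$ returned for $W$ in round 3 separates them. A *run* is a maximal interval of $W_x$ that lies in one cell. For every $W$, every $x$, and every cell with at most $\beta$ runs, call all pairs among the first nodes of those runs. No pair is called twice for the same group.

Join two nodes if exactly one of the distinct cuts from rounds 3 and 4 separates them, and label the edge with the capacity of that cut in $G$.

Steps 3 and 4 depend only on the relative order of returned capacities, which the algorithm knows by §4.1.

**4.5. Correctness of Algorithm CT.** With high probability, every sequence $U_0,U_1,\ldots$ has length $O(\log n)$. The groups then have total size $O(n\log n)$ by Lemma 2(a). Also, the order of $U$ is independent of these samples. So with high probability, for all $U$ and $j$,
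$$\text{among any }\ell\text{ consecutive nodes of }U_{j-1}\text{, at least one is in }U_j.\tag{4}$$
Indeed, the expected number of such windows is at most $16n$, and each fails with probability $2^{-\ell}$. We assume these events and the conclusion of Lemma 4. The rest of the argument is deterministic.

LEMMA 6. *Algorithm* CT *makes $O(n\log^7n)$ calls.*

*Proof.* Rounds 1 and 2 make $O(n\log^5n)$ calls. Fix a group $W$, and delete its nodes one at a time in order of height. Each deletion creates at most one new consecutive pair, so round 3 makes at most $2|W|$ calls for $W$.

For round 4, let $x$ increase. The cells and runs change through at most $3|W|$ events, each deleting one node or adding one cut. A deletion changes the cell of the deleted node, and may merge two runs in one other cell. The cuts all belong to $T$, so the cells are the intersections of the remaining nodes with the components of a subforest of $T$. Hence adding a cut splits at most one cell in two and leaves the runs of the other cells alone.

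So at most $6|W|+1$ different lists of runs ever occur as cells, and each causes at most $\beta^2$ calls. Summing over the groups gives $O(\beta^2n\log n)$. □

Now fix a cut $P$ of $T$, of capacity $\mu$. Take $U$, $a$, and $b$ from Lemma 2(c), and let $D$ be the scale of $U$.

LEMMA 7. *Some group $W$ of $U$, of level $j$ say, has $a,b\in W_\mu$. Its common answer $Y\supseteq W$ is cheap, and $|Y\cap U_{j-1}|\le\gamma\ell$.*

*Proof.* Let $j$ be the first index at which $f(a,U_j)$ or $f(b,U_j)$ is below $\mu$; say it is $f(a,U_j)$. This index exists because the last sample is empty, and $j\ge1$ because $a,b\in U_0$.

No cut lighter than $\mu$ separates $a$ from $b$, so $b\in Y_j(a)$. Hence $f(b,U_j)\le f(a,U_j)<\mu$, and so also $a\in Y_j(b)$. Minimum cuts are unique, so $Y_j(a)=Y_j(b)$. Call this set $Y$. Thus $a$ and $b$ lie in one group, and by the choice of $j$ both have height at least $\mu$.

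Since $c(Y)<\mu$, the set $Y$ is cheap and meets $U$ in at most $\gamma$ intervals. These intervals avoid $U_j$, so by (4) each holds fewer than $\ell$ nodes of $U_{j-1}$. □

DEFINITION. Root $T$ at $a$. A *branch* is the node set of the subtree below an edge of capacity less than $\mu$.

Every branch is cheap and contains neither $a$ nor $b$. Any two branches are nested or disjoint. There may be very many disjoint branches, but the next lemma shows that the height test removes nearly all of them.

LEMMA 8. *A family of disjoint branches, each meeting $W_\mu$, has at most $\gamma\ell+20$ members.*

*Proof.* Let $X$ be in the family, and let $v\in X\cap W_\mu$. Since $c(X)<\mu\le f(v,U_{j-1})$, the branch contains a node $r$ of $U_{j-1}$. By Lemma 7, at most $\gamma\ell$ members of the family have $r\in Y$.

Suppose $r\notin Y$. Then $v\in X\cap Y$ and $r\in X-Y$, and neither set contains $a$. By Lemma 2(b), both sets have capacity at least $D/5$. One of them separates the two ends of the tree edge above $X$, and so has capacity at least $c(X)$. By (2),
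$$c(X\cap Y,X-Y)\ge D/10.$$
The edges counted here leave $Y$, and disjoint branches give disjoint sets of edges. As $c(Y)<2D$, there are fewer than 20 such branches. □

THEOREM 3. *Given a canonical oracle for a connected graph $G$ with nonnegative real capacities, Algorithm* CT *finds a cut tree of $G$ with high probability, using four rounds and $O(n\log^7n)$ calls.*

*Proof.* We make the bound of Lemma 6 a worst case bound by stopping if it would be exceeded. Rounds 3 and 4 return only cuts of $T$. So it remains to show that if $P$ is not returned in round 3, then it is returned in round 4.

Take $x=\mu$, and let $Z$ be the cell of $W_\mu$ containing $a$. It also contains $b$. It is obtained from $W_\mu$ by removing the branches whose cuts were returned for $W$ in round 3. Only the maximal ones among these branches matter, and they are disjoint. By Lemma 8, at most $\gamma\ell+20$ of them meet $W_\mu$. Each removes at most $\gamma$ intervals, so $Z$ has at most $\beta$ runs.

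Two consecutive nodes in a run were called in round 3. The answer had capacity at least $\mu$, since the nodes share a cell. It was not $P$, so its capacity was greater than $\mu$. Therefore no cut of capacity at most $\mu$ splits a run.

Let $a'$ and $b'$ be the first nodes of the runs containing $a$ and $b$. A cut of capacity at most $\mu$ separates $a'$ from $b'$ exactly when it separates $a$ from $b$. So $P$ is the minimum $(a',b')$ cut, and round 4 calls this pair. □

## 5. One round is not enough for exact values

THEOREM 4. *Suppose a randomized algorithm makes one round of calls to a canonical oracle and, on every connected graph with real capacities, finds all flow values exactly with probability at least $2/3$. Then it makes $\Omega(n^2/\log^3n)$ calls.*

**5.1. The hard graphs.** The graph hides a pair of nodes whose minimum cut depends on a secret, carried along long paths. A call with few nodes is unlikely to name the pair. A call with many nodes is likely to interrupt every path.

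Let $n$ be large, let $g=\lfloor n/4\rfloor$, and choose an even $m=O(\log n)$ with $\binom m{m/2}\ge g$. The graph has two *hubs* $a,b$, joined by an edge of capacity $n^6$, together with $g$ *row nodes* and $g$ *column nodes*. The remaining nodes form $2m+1$ paths, called *wires*, whose edges have capacity $n^3$. Each wire has at least $L=\Omega(n/m)$ nodes, and its ends are called its head and its tail. There are $m$ row wires, $m$ column wires, and one ground wire.

Assign each row node a different set of $m/2$ row wires, and join it to their tails by unit edges. Join it also to the tail of the ground wire with capacity $m/2-1$. Treat the column nodes in the same way, using the column wires. Join each row node $x$ to each column node $y$ with capacity $\xi_{xy}$, drawn independently and uniformly from $(0,1/(2n))$.

The *secret* is a uniformly random row node $x^*$ and column node $y^*$. Join the heads of their wires to $a$, and all other heads to $b$, with capacity $n^3$. Finally, name the nodes by a uniformly random permutation.

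LEMMA 9. *Up to an additive term independent of $\xi$,*
$$f(a,b)=\sum_y\xi_{x^*y}+\sum_x\xi_{xy^*}-2\xi_{x^*y^*}.$$

*Proof.* The edges at row and column nodes have total capacity below $n^3$, so a minimum $(a,b)$ cut keeps each wire with its hub. Each of $x^*,y^*$ has capacity $m/2$ to the wires of $a$ and $m/2-1$ to the wires of $b$. Any other row or column node has at most $m/2-1$ to the wires of $a$ and at least $m/2$ to the wires of $b$. The capacities $\xi$ at a node sum to less than $1/2$. Hence $x^*$ and $y^*$ are exactly the row and column nodes on the side of $a$. □

*Proof of Theorem* 4. Fix the coins, and so the $q$ calls. Say that a call $(A,B)$ is *informative* if one hub is in $A$, the other is in $B$, and some wire avoids $A\cup B$. If $|A\cup B|=t$, this has probability at most
$$(t/n)^2(2m+1)e^{-(t-2)L/n}=O(m/L^2)=O(\log^3n/n^2).$$
Suppose $q\le\delta n^2/\log^3n$ for a small constant $\delta$. Then with probability at least $3/4$ over the names, no call is informative. Fix such names.

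We claim that, for each $\xi$ and each call, the set of row and column nodes on the returned source side does not depend on the secret. If the call does not force the hubs apart, every minimum cut keeps them together, and the capacities of such cuts do not depend on the secret. Otherwise every wire contains a node whose side is forced. Take the forced node nearest the tail of each wire. These nodes separate the row and column nodes from the hubs. The minimization then splits into two independent parts, and the part containing the row and column nodes does not involve the secret. The canonical answer takes the smallest source side in each part, which proves the claim.

Each returned capacity is a constant, determined by the cut and the secret, plus the sum of $\xi_{xy}$ over the row–column edges in the cut. By the claim, these $q$ linear forms do not depend on the secret. Together with the $2g$ row and column sums, they span a space containing at most $q+2g$ of the $g^2$ coordinate forms $\xi_{xy}$. So with probability $1-o(1)$, the form in Lemma 9 is outside the span of the returned forms.

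Now fix the secret too, and divide the possible vectors $\xi$ into finitely many regions according to the list of cuts returned. Consider a region where the form in Lemma 9 is outside the span. There is a direction along which $f(a,b)$ changes while every returned capacity stays fixed. On each line in that direction, the algorithm is correct at no more than one point of the region. By Fubini's theorem, it is correct only on a subset of the region of measure zero.

The success probability is therefore at most $1/4+o(1)<2/3$. □

## 6. Additional comments

(1) The sets contracted here are not those of the Gomory–Hu method, which contracts the sides of minimum cuts already found. Gusfield's theorem shows that those contractions can always be avoided. Theorems 1–3 show that contracting other sets, mostly random ones, yields information that plain calls cannot supply with comparable numbers of rounds and calls.

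(2) Theorem 3 assumes a canonical oracle, whereas the algorithms of [GU] accept any minimum cut. The trees of Theorem 1 have unique minimum cuts, so the separation is due to contraction and not to this assumption. We do not know whether Theorem 3 holds when ties are broken arbitrarily.

(3) We do not know whether two or three rounds suffice for an exact cut tree with a near-linear number of calls. We make no claim about running time, and have not tried to minimize the logarithmic factors.

## 7. Conclusion

When minimum cuts are computed one after another, $n-1$ plain calls give a cut tree. That result does not extend to a bounded number of rounds, even with polylogarithmically more calls, randomization, and approximate answers. With contracted sources and sinks, a near-linear number of calls gives, with high probability, a 5-approximation in one round, and with a canonical oracle an exact cut tree in four. In this model, contraction is what makes a bounded number of rounds possible.
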